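# HOW MUCH CAN DATA TRANSFORMATION ENHANCE SPARSE SIGNALS? SHARP LIMITS FOR GAUSSIAN TWO-SAMPLE TESTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transforming the data by the precision matrix strengthens sparse mean differences, and the gain can grow without bound as the covariance nears singularity. This paper studies how much of the gain survives estimation. We consider two Gaussian samples of dimension $p$ and size $n=p^{\theta+o(1)}$, $0<\theta<1$, with about $p^{1-\beta}$ randomly located signals. For a family of nearly singular circulant correlation matrices, we let the correlation be known and only the marginal variances be unknown. For equal standardized signals and $(1+\theta)/2<\beta<1$, we find the exact minimax detection boundary. The unknown variances act as a ridge on the covariance, whose size solves an explicit equation. For a first-order moving average near the unit root, the attainable gain is asymptotically at most half the total sample size, however large the precision is. In the same range of $\beta$, we locate the critical least eigenvalue for unknown bandable covariances with decay index $\nu>1$. The detection guarantee for a known precision matrix can be kept above the order $n^{-\min(\nu,2)}$, and no test keeps it below that order. A logarithmic gap remains at $\nu=2$.

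*Key words and phrases.* Data transformation, detection boundary, minimax lower bound, precision matrix, sparse signals, thresholding.

## 1. Introduction

When many variables are measured on few subjects, dependence among the variables can help inference, since the noise in one coordinate may be predicted from the others and removed. The dependence, however, has to be learned from the same few subjects. Let $X_{i1},\dots,X_{in_i}$, $i=1,2$, be independent samples from $N_p(\mu_i,\Sigma_i)$, and consider

$$H_0:\mu_1=\mu_2\qquad\text{versus}\qquad H_1:\mu_1\ne\mu_2. \tag{1.1}$$

Write $\delta=\mu_1-\mu_2$, $n=n_1n_2/(n_1+n_2)$, $\Sigma=n(\Sigma_1/n_1+\Sigma_2/n_2)$ and $\Omega=\Sigma^{-1}=(\omega_{jl})$.

For independent coordinates, Ingster (1997) found the boundary for detecting sparse and faint signals, and Donoho and Jin (2004) attained it by higher criticism. Hall and Jin (2010) showed that a known $\Omega$ multiplies the squared signal in coordinate $k$ by $\omega_{kk}$. Under strong and known dependence the gain can diverge, as shown by Hall and Jin (2010) and, for equicorrelation, by Kotekal and Gao (2021). Cai, Liu and Xia (2014) used an estimated $\Omega$ in a max-norm test. Chen, Li and Zhong (2019) (CLZ) combined an estimated $\Omega$ with multi-level thresholding. For bandable covariances with eigenvalues bounded away from zero, they found that estimation leaves the boundary of their test unchanged when the signals are sparse enough. Their results concern one procedure. For a spiked covariance, Wang (2026) proved a loss of local power from estimating the principal directions, among tests based on one nonnegative quadratic form.

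This paper asks how far the conclusion of CLZ can be extended by any test, and gives two answers.

The first is an exact boundary in a nearly singular model where only the marginal variances are unknown. CLZ treat these variances as known, as is customary. In our model they determine the answer. If the rescaled noise has the known covariance $R$, the attainable precision is the diagonal of $(R+\eta I)^{-1}$, where

$$\frac1p\operatorname{tr}\{\eta(R+\eta I)^{-1}\}=\frac1N,\qquad N=n_1+n_2-2. \tag{1.2}$$

The second concerns the bandable class of CLZ with decay index $\nu>1$. The least eigenvalue may tend to zero at any rate slower than $n^{-\min(\nu,2)}$ without affecting their guarantee for known $\Omega$, with an extra logarithm at $\nu=2$. At any faster rate the guarantee fails for every test, even if the signals are multiplied by an arbitrary constant. Both answers are for $n=p^{\theta+o(1)}$ and randomly located signals with sparsity index $\beta>(1+\theta)/2$.

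The variance problem is related to blind gain calibration. We borrow the parametrization by reciprocal scales from Balzano and Nowak (2007) and Ling and Strohmer (2018). Equation (1.2) can be read as a noisy version of the counting condition for identifiability in Li, Lee and Bresler (2016). Those papers do not consider testing.

Section 2 gives the model and an Oracle benchmark. Section 3 states the exact boundary, and Section 4 constructs the tests. The bandable class is treated in Section 5, followed by a discussion in Section 6. All proofs are in the Appendix.

## 2. The Oracle under nearly singular covariances

We use the following conditions as $p\to\infty$.

(C1): The samples are Gaussian, $n_1\asymp n_2$ and $\log n/\log p\to\theta\in(0,1)$.

(C2): Under $H_1$, $\sqrt n\,\delta_k=t_k1\{k\in S\}$, where $S$ contains each coordinate independently with probability $p^{-\beta}$.

The risk of a possibly randomized test is its largest type I error plus its largest type II error, the latter averaged over $S$. The maxima are over the weighted mean $n_1\mu_1+n_2\mu_2$ and the permitted covariances and amplitudes $(t_k)$. The minimax risk is the infimum over all tests.

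Index the coordinates by $\mathbb Z_p$. For a fixed $a\in(1,2]$, let $\Delta$ be the circulant matrix with eigenvalue $|2\sin(\lambda/2)|^a$ at each Fourier frequency $\lambda$.

(C3): $\Sigma_1=\Sigma_2=\operatorname{diag}(\sigma)R\operatorname{diag}(\sigma)$, where $R=\varepsilon I+\Delta$ is known, $\varepsilon>0$ and $N^a\varepsilon\to\gamma\in[0,\infty)$. The vector $\sigma\in(0,\infty)^p$ is arbitrary, and $t_k=\sigma_kt$ for some $t>0$.

For $a=2$, the noise is a cyclic first-order moving average near the unit root, so only neighboring coordinates are correlated. For $a<2$, it is fractionally differenced noise plus a small white noise, and its covariances decay like the power $-(a+1)$ of the distance.

Let $\omega(x)$ be the common diagonal entry of $(xI+\Delta)^{-1}$. Comparison with an integral gives

$$\omega(x)\sim c_ax^{1/a-1},\qquad c_a=\{a\sin(\pi/a)\}^{-1}, \tag{2.1}$$

when $x\to0$ and $px^{1/a}\to\infty$. For $0\le\ell<1$, define

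$$\varrho(\beta;\ell)=\begin{cases}\beta-(1+\ell)/2,&(1+\ell)/2<\beta\le(3+\ell)/4,\\ (\sqrt{1-\ell}-\sqrt{1-\beta})^2,&(3+\ell)/4<\beta<1.\end{cases}$$

Thus $\varrho(\beta)=\varrho(\beta;0)$ is Ingster's boundary, and $\varrho(\beta;\ell)$ is the same boundary for $p^{1-\beta}$ signals among $p^{1-\ell}$ coordinates.

**Proposition 1.** *Assume (C1)–(C3) with $\sigma$ known and $\gamma>0$. Let $(1+\theta)/2<\beta<1$ and $t^2\omega(\varepsilon)=2r\log p$. The minimax risk tends to $1$ if $r<\varrho(\beta;\theta)$ and to $0$ if $r>\varrho(\beta;\theta)$.*

The curve $\varrho(\beta;\theta)$ appears because the transformed coordinates are strongly correlated over distances of order $N$. The Oracle's precision $\omega(\varepsilon)$ grows without limit relative to $N^{a-1}$ as $\gamma$ decreases to zero.

## 3. Detection boundary with unknown variances

Let $\eta>0$ be the unique root of (1.2), that is, of $N\eta\,\omega(\varepsilon+\eta)=1$, and put

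$$\omega_*=\omega(\varepsilon+\eta)=1/(N\eta).$$

By (2.1), $N^a\eta\to\eta_0$ and $\omega_*\sim N^{a-1}/\eta_0$, where $\eta_0>0$ solves $c_a\eta_0=(\gamma+\eta_0)^{1-1/a}$.

**Theorem 1.** *Assume (C1)–(C3) with $\sigma$ unknown.*

(a) *Let $(1+\theta)/2<\beta<1$ and $t^2\omega_*=2r\log p$. The minimax risk tends to $1$ if $r<\varrho(\beta;\theta)$ and to $0$ if $r>\varrho(\beta;\theta)$.*

(b) *Let $0<\beta<(1+\theta)/2$ and $t^2\omega_*=p^{-r}$. The minimax risk tends to $1$ if $r>1+\theta-2\beta$ and to $0$ if $r<1+\theta-2\beta$.*

*Both lower bounds remain true when it is known that $\max_k|\sigma_k^{-1}-1|\le N^{-a/2}\log^{3/2}p$.*

For $a=2$ the result has a closed form. On the scale of unit marginal variances, let $G=R_{00}\,\omega(\varepsilon)$ be the nominal gain from transformation, and let $G_*=R_{00}\,\omega_*$ be the attainable gain. Since $\eta_0=2+2\sqrt{1+\gamma}$,

$$\frac1{G_*}\sim\frac1N+\sqrt{\frac1{N^2}+\frac1{G^2}}. \tag{3.1}$$

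Hence the gain saturates at $N/2$. For $\gamma>0$, the unknown variances raise the Oracle's critical value of $t^2$ by the exact factor $(1+\sqrt{1+\gamma})/\sqrt\gamma$. For general $a$, the saturation level of $\omega_*$ is $c_a^aN^{a-1}$.

The last assertion of the theorem shows how delicate the Oracle's gain is. The loss occurs even when every standard deviation is known far more accurately than the $N^{-1/2}$ error of a sample standard deviation.

Equation (1.2) has a simple interpretation. Errors in the scales leak noise into the directions where $R$ is small, much as an added white noise of variance $\eta$ would. Each observation then supplies about $\operatorname{tr}\{\eta(R+\eta I)^{-1}\}$ useful equations for the scales, and the $N$ observations must supply $p$ in total.

## 4. Multi-level thresholding

Let $Y_0=\sqrt n(\bar X_1-\bar X_2)\sim N(\sqrt n\delta,\Sigma)$. Orthonormal residual contrasts give independent $N(0,\Sigma)$ vectors $Y_1,\dots,Y_N$, independent of $Y_0$. If the covariances may differ, we pair the contrasts of the two samples as in Scheffé (1943) and Bennett (1951). The same then holds with $N=\min(n_1,n_2)-1$.

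Divide the coordinates into $\lfloor p/B\rfloor$ consecutive blocks $J$ of length $B=p^{\theta+o(1)}$, ignoring the remainder. The residuals are used in three ways.

- The first $m=N-\lceil\sqrt N\rceil-1$ produce, for each block, a set $\mathcal F_J$ of nonzero vectors supported on $J$. We call these vectors filters.
- The next $\lceil\sqrt N\rceil$ give $\hat V(v)$, the average of $(v^TY_i)^2$, for each filter $v$.
- The last one serves as a null copy of $Y_0$. Reserved contrasts are used for calibration in a similar way by Wang (2026).

Define

$$T_s(Y)=\sum_J1\Big\{\max_{v\in\mathcal F_J}(v^TY)^2/\hat V(v)>2s\log p\Big\}.$$

The test rejects $H_0$ if

$$\max_s\{T_s(Y_0)^{1/2}-T_s(Y_N)^{1/2}\}>\log p, \tag{4.1}$$

where $s$ ranges over the multiples of $1/\lceil\log p\rceil$ in $(0,1]$.

**Proposition 2.** *Assume (C1) and (C2). Suppose that, after a rescaling of the coordinates and for some $\nu>0$,*

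$$|\Sigma_{jl}|\le C|j-l|^{-1-\nu}\quad(j\ne l),\qquad\min_J\lambda_{\min}(\Sigma_J)\ge cB^{-\nu}, \tag{4.2}$$

*where $\Sigma_J$ is the submatrix on $J$ and the distance is linear or cyclic. Then the size of (4.1) tends to zero.*

*Suppose also that $(1+\theta)/2<\beta<1$, that $\max_J|\mathcal F_J|\le p^{\theta-\ell+o(1)}$ with $\ell\in\{0,\theta\}$, and that $r'>\varrho(\beta;\ell)$. Call a block active if one of its filters satisfies $n(v^T\delta)^2\ge2r'(v^T\Sigma v)\log p$. If at least $p^{1-\beta-o(1)}$ blocks are active with probability tending to one, the power tends to one.*

For Theorem 1, the filters require a joint estimator of the scales. Write $Y_i=\operatorname{diag}(\sigma)Z_i$ for $1\le i\le m$, and write $(Z_{1j},\dots,Z_{mj})=\tau_j\vartheta_j$ with $\tau_j>0$ and $\|\vartheta_j\|=1$. The directions $\vartheta=(\vartheta_j)$ are observed, and the law of $(\tau,\vartheta)$ is known. We use the equivariant estimator of Pitman (1939),

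$$\log\hat\sigma_j=\tfrac12\log\sum_{i=1}^mY_{ij}^2-E(\log\tau_j\mid\vartheta). \tag{4.3}$$

Take $B=\lceil N\log^2p\rceil$, $B_0=N\log p$, $\chi_j=(1-|j|/B_0)_+$ and $u=(R+\eta I)^{-1}e_0$. Independently in each block, draw a center $k$ uniformly among the points farther than $B_0$ from its ends. The block receives the single filter

$$v_j=\chi_{j-k}u_{j-k}/\hat\sigma_j. \tag{4.4}$$

The resulting test attains the boundary in Theorem 1(a) without knowledge of $\beta$ or $r$.

## 5. Extension to the bandable class

Let $V(\varepsilon_0,C_0,\nu)$ be the class used by CLZ. Its members have eigenvalues in $[\varepsilon_0,1/\varepsilon_0]$ and off-diagonal entries bounded in absolute value by $C_0(1+|j-l|)^{-1-\nu}$, with the usual distance on $\{1,\dots,p\}$. We fix $C_0,\nu>0$ and allow $\varepsilon_0\in(0,1)$ to depend on $p$. Put $\kappa_\nu(n)=n^{-\min(\nu,2)}$ for $\nu\neq2$, and $\kappa_2(n)=n^{-2}\log n$.

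**Theorem 2.** *Assume (C1), (C2) and $(1+\theta)/2<\beta<1$. Let $\Sigma_1,\Sigma_2\in V(\varepsilon_0,C_0,\nu)$ be unknown, and permit all amplitudes with $t_k^2\omega_{kk}\ge2r\log p$ for every $k$.*

(a) *If $\varepsilon_0/\kappa_\nu(n)\to\infty$, there is a test of the form (4.1) whose risk tends to $0$ for every $r>\varrho(\beta)$.*

(b) *If $\nu>1$ and $n^{\min(\nu,2)}\varepsilon_0\to0$, the minimax risk tends to $1$ for every fixed $r>0$. This holds even if $\Sigma_1=\Sigma_2$ and their correlation matrix is known.*

The condition $r>\varrho(\beta)$ is the coordinatewise form of the guarantee for known $\Omega$ in Theorem 4(a) of CLZ, where $\varepsilon_0$ is fixed. Theorem 2 shows that polynomially small eigenvalues can be allowed, and it identifies the exponent. The exponent stops improving at $\nu=2$, because for $\nu\ge2$ the matrices used in part (b) are already banded.

## 6. Discussion

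In the models above, the sample size limits the benefit of data transformation. The limit appears when there is only one unknown covariance parameter per coordinate, and it persists for the sparsest signals. This does not contradict CLZ, whose covariances have a fixed least eigenvalue. The lower bounds also apply to ANOVA alternatives in which the populations form two groups of comparable total size with a common mean in each, since pooling gives (1.1).

Several cases are not settled here. The sharp constant in Theorem 1 is attained with the correlation known, and it may be worse when the correlation is estimated. Theorem 2 does not cover $\beta\le(1+\theta)/2$, its lower bound requires $\nu>1$, and it leaves a logarithmic gap at $\nu=2$. The upper bounds use normality.

## APPENDIX: TECHNICAL DETAILS

Products and ratios of vectors are coordinatewise, and $\circ$ is the entrywise product of matrices. Distances between indices are cyclic except in Section A.6. The constants $c,C$ do not depend on $p$, and $\zeta>0$ is a small fixed number. "With high probability" means with probability tending to one.

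### A.1. Preliminaries

We use five standard results.

(F1) Let $F$ be a function of independent $N(0,R)$ vectors, with $\|R\|\le5$. Then $\operatorname{Var}F\le5E\|\nabla F\|^2$. If $F$ is $L$-Lipschitz, then $Ee^{s(F-EF)}\le e^{5s^2L^2/2}$ (Boucheron, Lugosi and Massart (2013)).

(F2) The singular values of a $q\times m$ standard Gaussian matrix, $q\ge m$, lie within $\sqrt m+s$ of $\sqrt q$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek (2001)).

(F3) A centered, jointly Gaussian $d_1\times d_2$ matrix $G$ satisfies $\Pr(\|G\|\ge s)\le(d_1+d_2)e^{-s^2/(2v)}$, where $v=\max(\|EGG^T\|,\|EG^TG\|)$ (Tropp (2012)).

(F4) Under a density $e^{-V}$ on an open convex set with $\nabla^2V\succ0$, $\operatorname{Var}F\le E\{\nabla F^T(\nabla^2V)^{-1}\nabla F\}$ (Brascamp and Lieb (1976)).

(F5) The correlation between square integrable functions of two jointly Gaussian vectors is at most their largest canonical correlation (Kolmogorov and Rozanov (1960)).

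The Fourier coefficients of $|2\sin(\lambda/2)|^a$ at $j\ne0$ are nonpositive and $O(|j|^{-1-a})$ (Hosking (1981)). Hence

$$u^T\Delta u=\tfrac12\sum_{j,l}w_{j-l}(u_j-u_l)^2,\qquad0\le w_j=w_{-j}\le C|j|^{-1-a},\quad w_0=0. \tag{A.1}$$

We call a matrix with such a quadratic form the Laplacian with weights $w$. When $a=2$, only $w_{\pm1}$ are nonzero. Therefore, for $0\le b<a$ and $L\ge1$,

$$\sum_jw_j\min\{(|j|/L)^2,(|j|/L)^b\}\le CL^{-a}. \tag{A.2}$$

Also $\Delta_{00}\ge1$ and $\|\Delta\|\le4$. Since $|1-e^{is\lambda}|^2\le4\min(1,|s\lambda|^a)$, Parseval's identity and the Cauchy–Schwarz inequality give

$$\sum_j(u_{j+s}-u_j)^2\le C|s|^au^T\Delta u,\qquad(u_{j+s}-u_j)^2\le C|s|^{a-1}u^T\Delta u. \tag{A.3}$$

We shall repeatedly use the IMS localization identity (see Cycon et al. (1987)). For a symmetric matrix $M$ and vectors $f,u$, expanding the square shows that

$$(fu)^TM(fu)=\sum_jf_j^2u_j(Mu)_j-\tfrac12\sum_{j,l}M_{jl}u_ju_l(f_j-f_l)^2. \tag{A.4}$$

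Finally, $Nx\,\omega(\varepsilon+x)$ is increasing in $x$. At $x=sN^{-a}$ it converges to $c_as(\gamma+s)^{1/a-1}$, which increases strictly from $0$ to $\infty$. Thus $Nx\,\omega(\varepsilon+x)\ge1-o(1)$ implies $x\ge\{1-o(1)\}\eta$, and likewise for the reverse inequalities. The root $\eta_0$ is continuous in $\gamma$.

### A.2. The ridge equation

We combine Gaussian integration by parts with the Poincaré inequality, as is standard for random matrices (Pastur and Shcherbina (2011)). Let $Z_0,\dots,Z_{m-1}$ be independent $N(0,R)$ vectors with $m\sim N$, and let $D_i=\operatorname{diag}(Z_i)$. For $y\ge\varepsilon$ and $z\to\infty$, put $A=(yI+\Delta)^{-1}$ and

$$K=\Big(zI+\sum_iD_iAD_i\Big)^{-1},\qquad P=KD_0A,\qquad H=A-AD_0KD_0A.$$

Then $0\prec K\preceq z^{-1}I$ and $0\prec H\preceq A$. The joint law of these matrices is invariant under cyclic shifts. Write

$$\bar k=EK_{00},\qquad\bar h=EH_{00},\qquad x=p^{-1}E\operatorname{tr}(\Delta K),\qquad\rho=\omega(y)/z.$$

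**Lemma 1.**

(i) *For $u\ne0$, $\log u^TKu$ and $\log u^THu$ are $2\sqrt\rho$-Lipschitz in $(Z_i)$. Moreover, $\|\nabla H_{00}\|\le2\omega(y)\|Pe_0\|$.*

(ii) *$EP_{jl}^2\le\omega(y)\bar k/m$ and $E\|Pe_0\|^2\le\bar k/(my)$.*

(iii) *$I-(yI+\Delta)EH=E\{(R\circ K)H-(R\circ P)P\}$, and the diagonal entries of this matrix equal $(1-z\bar k)/m$.*

(iv) *$R\circ EK=(\varepsilon\bar k+x)I+\Delta'$ with $-\bar k\Delta\preceq\Delta'\preceq\bar k\Delta$. The inverse of $\Gamma=yI+\Delta+R\circ EK$ has diagonal entries $\{1+o(1)\}\omega(y+x)$ and absolute row sums at most $1/y$.*

(v) *If $zx\to0$, then $z\bar k\to0$.*

*Proof.* We use the inequality $(Av)_l^2\le\omega(y)v^TAv$ throughout.

(i) For $F=u^TKu$, $\partial F/\partial Z_{il}=-2(Ku)_l(AD_iKu)_l$. Hence $\|\nabla F\|^2\le4\omega(y)F\|Ku\|^2\le4\rho F^2$. For $F=u^THu$,

$$F=\min_g\Big(\sum_ir_i^TAr_i+z\|g\|^2\Big),\qquad r_i=u1\{i=0\}-D_ig,$$

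with minimizer $g=Pu$. So $\partial F/\partial Z_{il}=-2g_l(Ar_i)_l$, and $\|\nabla F\|^2\le4\omega(y)F\|Pu\|^2\le4\rho F^2$. The last claim follows from $H_{00}\le\omega(y)$.

(ii) Since $\sum_iKD_iAD_iK\preceq K$, exchangeability gives $E(KD_0AD_0K)_{jj}\le\bar k/m$. Both $P_{jl}^2/\omega(y)$ and $y\sum_lP_{jl}^2$ are at most $(KD_0AD_0K)_{jj}$. By stationarity, the rows and columns of $P$ have the same expected squared norm.

(iii) We have $I-(yI+\Delta)H=D_0P$ and $\partial P_{jq}/\partial Z_{0l}=K_{jl}H_{lq}-P_{jl}P_{lq}$. Integration by parts in $E(Z_{0j}P_{jq})$ gives the identity. The diagonal follows from $\sum_i\operatorname{tr}(D_iKD_iA)=p-z\operatorname{tr}K$, exchangeability and stationarity.

(iv) By (A.1), $x=\sum_lw_l(\bar k-EK_{0l})$. Thus $\Delta'$ is the Laplacian with weights $w_lEK_{0l}$, and $|EK_{0l}|\le\bar k\to0$. It follows that $\Gamma$ lies between $(1\pm\bar k)\{(y+x)I+\Delta\}$. Its off-diagonal entries are nonpositive and its row sums are at least $y$, so its inverse is nonnegative with row sums at most $1/y$.

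(v) The circulant matrix $EK$ has eigenvalues in $[0,1/z]$. Splitting the frequencies at $|\lambda|=s$ gives $z\bar k\le s+1/p+Czx/s^a$ for every $s\in(0,1)$. ∎

The next lemma bounds the information about the mean.

**Lemma 2.** *If $z=N^a/\log p$ and $y=\varepsilon+N^{-a}/\log^2p$, then $\max_jH_{jj}\le\{1+o_P(1)\}\omega_*$.*

*Proof.* By (2.1), $\rho\le CN^{-1}\log^2p$. Lemma 1(i), (F1) and polarization give $\operatorname{Var}K_{jl}\le C\rho/z^2$ and $\operatorname{Var}H_{jl}\le C\rho\,\omega(y)^2$. The absolute row sums of $R$ are bounded. By Lemma 1(ii), the matrix in Lemma 1(iii) therefore equals $(R\circ EK)EH+\mathcal E$, where

$$\max_{j,l}|\mathcal E_{jl}|\le C(\rho^2+\rho/N)\le CN^{-2}\log^4p.$$

Thus $\Gamma EH=I-\mathcal E$, and Lemma 1(iv) yields

$$\bar h\le\{1+o(1)\}\omega(\varepsilon+x)+o(N^{a-1}). \tag{A.5}$$

Next, $p^{-1}|\operatorname{tr}\{(\varepsilon\bar kI+\Delta')EH\}|\le\bar k\,p^{-1}\operatorname{tr}(RA)\le1/z=o(1/N)$. Taking traces in Lemma 1(iii) gives

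$$Nx\bar h=1-z\bar k+o(1).$$

Along any subsequence with $x\le\eta$, we have $zx\to0$, so $Nx\bar h\to1$ by Lemma 1(v). Then (A.5) gives $Nx\,\omega(\varepsilon+x)\ge1-o(1)$. Hence $x\ge\{1-o(1)\}\eta$ along the whole sequence, and (A.5) gives $\bar h\le\{1+o(1)\}\omega_*$.

Since $E\log H_{jj}\le\log\bar h$, Lemma 1(i) and (F1) give $\Pr(H_{jj}>e^\zeta\bar h)\le e^{-c\zeta^2/\rho}$. A union bound finishes the proof. ∎

The following lemma will bound the error in estimating the scales.

**Lemma 3.** *If $z\sim N$ and $N^ay$ has a finite positive limit, then $Nx\,\omega(y+x)\le1+o(1)$.*

*Proof.* Here $\omega(y)\asymp N^{a-1}$, so $\rho=O(1)$. Write $x=x_m$, keeping $y$ and $z$ fixed. The sequence $x_m$ is nonincreasing and at most $4/z$. The claim is trivial if $x_m\le N^{-3}$. Otherwise the pigeonhole principle gives $m'\in[m-\sqrt N,m]$ with $x_{m'-1}/x_{m'}\to1$. By monotonicity it suffices to treat $m'$, so we assume $x_{m-1}\sim x_m$.

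Let $K_-$ be $K$ with the term $i=0$ omitted. Woodbury's identity gives $H=(yI+\Delta+D_0K_-D_0)^{-1}$. Matrix inversion is operator convex, so $EH\succeq(yI+\Delta+R\circ EK_-)^{-1}$. By Lemma 1(iv),

$$\bar h\ge\{1-o(1)\}\omega(y+x). \tag{A.6}$$

Put $f_j=K^{1/2}e_j$, $g_j=H^{1/2}e_j$ and $X=\frac12\sum_lw_l\|f_0-f_l\|^2$, so that $EX=x$. Stationarity and Lemma 1(ii)–(iii) give

$$\tfrac12\sum_lw_lE\|f_0\otimes g_0-f_l\otimes g_l\|^2\le\sum_lR_{0l}E(K_{0l}H_{0l})\le1/m+C\bar k.$$

Also $\frac12\sum_lw_lE(\|f_l\|^2\|g_0-g_l\|^2)\le\bar k\,p^{-1}\operatorname{tr}(\Delta A)\le\bar k$. The triangle inequality now gives

$$\{E(XH_{00})\}^{1/2}\le(1/m+C\bar k)^{1/2}+\bar k^{1/2}. \tag{A.7}$$

Both $\log X$ and $\log H_{00}$ are $O(1)$-Lipschitz. By (F1) and Jensen's inequality, $EX^2\le Cx^2$ and $E(XH_{00})\ge cx\bar h$. Since $\bar k\le1/z$, (A.6) and (A.7) imply $x\,\omega(y+x)\le C/N$. Hence $x=O(N^{-a})$ and $\bar h\asymp\omega(y)$. As $a>1$, Lemma 1(v) improves the bound on $\bar k$ to $o(1/N)$.

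By (F1) and Lemma 1(i)–(ii), $\operatorname{Var}H_{00}\le C\omega(y)^2\bar k/(Ny)=o(\bar h^2)$, because $a\le2$. Therefore $E(XH_{00})=\{1+o(1)\}x\bar h$. A second use of (A.6) and (A.7) proves the claim. ∎

### A.3. Proof of the lower bounds in Theorem 1

Set $n_1\mu_1+n_2\mu_2=0$, $d=1/\sigma$, $\xi=\sqrt n\,\delta/\sigma$ and $m=N+2$. An orthogonal transformation takes the entire data set to

$$Y_0=(Z_0+\xi)/d,\qquad Y_i=Z_i/d\quad(1\le i<m).$$

Take $z$ and $y$ as in Lemma 2, and put $\varsigma=z^{-1/2}\log p=N^{-a/2}\log^{3/2}p$. Give the $d_j$ independent priors with density proportional to

$$s^{-m}\exp\{ms-z(s-1)^2/2\},\qquad|s-1|\le\varsigma.$$

The factor $s^{-m}$ cancels the Jacobian in the likelihood. The log density has zero derivative at $1$ and, for large $p$, second derivative in $[-z,-z/2]$. So the density is at most $C\sqrt z\,e^{-z(s-1)^2/4}$. Let $f_\xi$ be the resulting marginal density of the data.

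Fix $b\in(1,a)$ and a large constant $C_1$. Define $L=N\log^2p$, $\phi(j)=(1+|j|/L)^{-b}$, $\bar\omega=(1+\zeta)\omega_*$ and

$$\Xi=\Big\{\xi:\max_j\sum_l\phi(j-l)|\xi_l|\le C_1(\log p/\omega_*)^{1/2}\Big\}.$$

**Lemma 4.** *There are a set $\mathcal G$ of data values and functions $q_0>0$, $U$ and $\tilde H$ of the data with the following properties. The matrix $\tilde H$ is symmetric, and $|\tilde H_{jl}|\le\bar\omega\phi(j-l)$ on $\mathcal G$. With*

$$q_\xi=q_0\exp(\xi^TU-\xi^T\tilde H\xi/2),$$

*we have $\sup_{\mathcal G}|f_\xi/q_\xi-1|\to0$ and $\int_{\mathcal G}f_\xi\to1$, uniformly over $\xi\in\Xi$.*

*Proof.* Let $\tilde K,\tilde P,\tilde H$ be the matrices of Section A.2 with $Y_i$ in place of $Z_i$ and $R^{-1}$ in place of $A$. On the box $\|d-1\|_\infty\le\varsigma$, the joint density of $d$ and the data is a constant times

$$\exp\Big\{m\sum_jd_j-\frac z2\|d-1\|^2-\frac12\sum_i\big\|R^{-1/2}(Y_id-\xi1\{i=0\})\big\|^2\Big\}.$$

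Define $q_\xi$ by integrating this expression, with the same constant, over all $d\in\mathbb R^p$. Completing the square gives the stated form. Moreover, $f_\xi/q_\xi$ is the probability of the box under $N(\hat d_\xi,\tilde K)$, where $\hat d_\xi=\hat d_0+\tilde P\xi$ and $\hat d_0=(m+z)\tilde K1$.

For $\Psi=(\psi_0,\dots,\psi_{m-1})\in\mathbb R^{mp}$, consider the quadratic form

$$Q_Z(\Psi)=\sum_i\psi_i^TR\psi_i+z^{-1}\Big\|\sum_iZ_i\psi_i\Big\|^2,$$

which we identify with its matrix. Define $Q_Y$ likewise. By Woodbury's identity, $\tilde H$ and $H$ are the leading $p\times p$ blocks of $Q_Y^{-1}$ and $\{Q_Z+(y-\varepsilon)I\}^{-1}$.

*Step 1: a spectral gap.* We show that with high probability

$$Q_Z\succeq\lambda_0I,\qquad\lambda_0=cN^{-a}/\log p. \tag{A.8}$$

Partition $\mathbb Z_p$ into arcs $J$ with lengths between $160m$ and $320m$, and let $\Pi$ average a vector within each arc. Since $\operatorname{tr}R_J\ge|J|$ and $\|R_J\|\le5$, at least $|J|/10\ge16m$ eigenvalues of $R_J$ exceed $1/2$. By (F2), with high probability the $m\times m$ Gram matrix of the $Z_i$ restricted to $J$ is at least $c|J|I$, for all $J$. Then

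$$\sum_i\|\Pi\psi_i\|^2\le C\Big\|\sum_iZ_i\,\Pi\psi_i\Big\|^2.$$

Write $(I-\Pi)\psi=M\Delta^{1/2}\psi$, where $M=(I-\Pi)(\Delta^+)^{1/2}$ and $\Delta^+$ is the pseudoinverse. By (A.3), $\|M\|^2\le CN^a$ and $(MM^T)_{jj}\le CN^{a-1}$. The Gaussian matrix $G=[D_0M,\dots,D_{m-1}M]$ has

$$EGG^T=mR\circ(MM^T),\qquad EG^TG=R_{00}\,I_m\otimes M^TM.$$

Both have norm at most $CN^a$, the first by Schur's inequality $\|R\circ(MM^T)\|\le\|R\|\max_j(MM^T)_{jj}$. By (F3), $\|G\|^2\le CN^a\log p$ with high probability. Combining these bounds,

$$\|\Psi\|^2\le C\Big\|\sum_iZ_i\psi_i\Big\|^2+CN^a\log p\sum_i\psi_i^T\Delta\psi_i.$$

This proves (A.8), since $z\le N^a$.

Now $\sum_iY_i\psi_i=(\sum_iZ_i\psi_i+\xi\psi_0)/d$. Here $\|d-1\|_\infty\to0$, while $\|\xi\|_\infty^2/z$ and $y-\varepsilon$ are $o(\lambda_0)$. Under (A.8), therefore,

$$Q_Y\succeq\{1-o(1)\}\{Q_Z+(y-\varepsilon)I\}.$$

Lemma 2 gives $\max_j\tilde H_{jj}\le\{1+o_P(1)\}\omega_*$, uniformly over $\Xi$.

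*Step 2: decay off the diagonal.* We use a weighted estimate in the manner of Combes and Thomas (1973). Fix $k$, and put $\Psi=Q_Y^{-1}(e_k,0,\dots,0)$. Then $\psi_0=\tilde He_k$ and $z^{-1}\sum_iY_i\psi_i=\tilde Pe_k$.

Let $W_j=1/\phi(j-k)$ and $W\Psi=(W\psi_0,\dots,W\psi_{m-1})$. Since $W_j/W_l\le(1+|j-l|/L)^b$,

$$(W_j-W_l)^2\le CW_jW_l\min\{(|j-l|/L)^2,(|j-l|/L)^b\}.$$

The second term of $Q_Y$ couples only entries with the same coordinate index, so it does not contribute to the last sum in (A.4). Hence (A.2) and (A.4) give

$$Q_Y(W\Psi)\le\tilde H_{kk}+CL^{-a}\|W\Psi\|^2.$$

As $L^{-a}=o(\lambda_0)$, we obtain $Q_Y(W\Psi)\le\{1+o(1)\}\tilde H_{kk}$. The Cauchy–Schwarz inequality gives $W_j^2\tilde H_{jk}^2\le\tilde H_{jj}Q_Y(W\Psi)$, and the definition of $Q_Y$ gives $zW_j^2\tilde P_{jk}^2\le Q_Y(W\Psi)$. So with high probability, for all $j,k$,

$$|\tilde H_{jk}|\le\bar\omega\phi(j-k),\qquad|\tilde P_{jk}|\le(\bar\omega/z)^{1/2}\phi(j-k). \tag{A.9}$$

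Under (A.9), $\sup_{\xi\in\Xi}\|\tilde P\xi\|_\infty\le C(\log p/z)^{1/2}=o(\varsigma)$.

*Step 3: the box has negligible effect.* Under $f_\xi$, the posterior of $d$ is $N(\hat d_\xi,\tilde K)$ conditioned on the box. Integrating its gradient over the box gives

$$E(d\mid Y)-\hat d_\xi=\tilde K(\pi^--\pi^+),$$

where $\pi_j^\pm$ is the posterior marginal density of $d_j$ at $1\pm\varsigma$. The expectation of $\pi_j^\pm$ is the prior density at that point, which is at most $C\sqrt z\exp\{-(\log p)^2/4\}$. Also $E\|d-1\|_\infty\le C(\log p/z)^{1/2}$. Hence $E\|\hat d_\xi-1\|_\infty=o(\varsigma)$.

Let $\mathcal G$ be the set where (A.9) holds and $\|\hat d_0-1\|_\infty\le\varsigma/4$. We have shown that $\int_{\mathcal G}f_\xi\to1$ uniformly. On $\mathcal G$, $\|\hat d_\xi-1\|_\infty\le\varsigma/2$ for all $\xi\in\Xi$. Since $\tilde K\preceq z^{-1}I$, it follows that $1\ge f_\xi/q_\xi\ge1-2p\exp\{-(\log p)^2/8\}$. ∎

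We now apply the truncated second moment method of Ingster (1997). Lemma 4 gives $\int_{\mathcal G}q_\xi\to1$ uniformly on $\Xi$. We also have the exact identities

$$q_\xi\,e^{v^T(U-\tilde H\xi)}=q_{\xi+v}\,e^{v^T\tilde Hv/2},\qquad q_\xi q_{\xi'}/q_0=q_{\xi+\xi'}\,e^{\xi^T\tilde H\xi'}. \tag{A.10}$$

Write $\xi_S=t1_S$, $\mu=t\sqrt{\bar\omega}$ and $c_l=\sum_{k\in S}\phi(k-l)$. Note that $\sum_lc_l\le CL|S|$.

*Part (a).* Call $S$ admissible if

$$|S|\le2p^{1-\beta}\qquad\text{and}\qquad\sum_{k,l\in S,\,k\ne l}\phi(k-l)\le\log^{-2}p.$$

The last sum has expectation at most $CLp^{1-2\beta}$, which is polynomially small. So $S$ is admissible with high probability. If $k_0\in S$ is nearest to $l$, then $\phi(k-l)\le2^b\phi(k-k_0)$ for all $k\in S$. Hence $\max_lc_l\le1+C\log^{-2}p$ for admissible $S$. In particular, all subscripts of $q$ below belong to $\Xi$ if $C_1$ is large.

Put $\mu_0^2=2(1-\beta+\zeta)\log p$, and define

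$$\mathcal G_S=\mathcal G\cap\{(U-\tilde H\xi_S)_k\le\mu_0\sqrt{\bar\omega}\ \text{ for all }k\in S\},\qquad\bar q=E_S\big[1\{S\text{ admissible}\}1_{\mathcal G_S}q_{\xi_S}\big].$$

Markov's inequality and (A.10), with $v=\mu_0e_k/\sqrt{\bar\omega}$, give for admissible $S$

$$\int_{\mathcal G\setminus\mathcal G_S}q_{\xi_S}\le\{1+o(1)\}|S|e^{-\mu_0^2/2}\to0.$$

Thus $\bar q-E_Sf_{\xi_S}$ and $1_{\mathcal G}q_0-f_0$ tend to zero in $L^1$. It remains to show that

$$\int\bar q^2/q_0\le1+o(1). \tag{A.11}$$

Indeed, (A.11) implies $\int_{\mathcal G}(\bar q-q_0)^2/q_0\to0$. The total variation distance between $f_0$ and $E_Sf_{\xi_S}$ then vanishes, and the minimax risk tends to one.

Take admissible $S$ and $S'$, with $c_l$ defined from $S$. Let

$$\lambda=(\mu-\mu_0)_+,\qquad S''=\{l\in S':\mu^2c_l>1\},\qquad v=\lambda1_{S''}/\sqrt{\bar\omega}.$$

On $\mathcal G_{S'}$ we have $1\le\exp\{\lambda\mu_0|S''|-v^T(U-\tilde H\xi_{S'})\}$. By (A.10), on this set,

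$$\frac{q_{\xi_S}q_{\xi_{S'}}}{q_0}\le q_{\xi_S+\xi_{S'}-v}\exp\big\{\lambda\mu_0|S''|+\tfrac12v^T\tilde Hv+\xi_S^T\tilde H(\xi_{S'}-v)\big\}.$$

Admissibility gives $v^T\tilde Hv\le\lambda^2|S''|+o(1)$. Also

$$\xi_S^T\tilde H(\xi_{S'}-v)\le\sum_{l\in S'\setminus S''}\mu^2c_l+\sum_{l\in S''}\mu(\mu-\lambda)c_l.$$

Since $\mu(\mu-\lambda)+\lambda\mu_0+\lambda^2/2=\mu^2-\lambda^2/2$, the exponent is at most $o(1)+\sum_{l\in S'}\alpha_l$. Here $\alpha_l=\mu^2c_l$ if $\mu^2c_l\le1$, and $\alpha_l=\mu^2-\lambda^2/2+1$ otherwise. In both cases,

$$e^{\alpha_l}-1\le3\mu^2c_l\,e^{\mu^2-\lambda^2/2}.$$

Integrate over $\mathcal G_{S'}$ and then average over the independent inclusions in $S'$. This gives

$$\int\bar q^2/q_0\le\{1+o(1)\}\exp\big(C\mu^2Lp^{1-2\beta}e^{\mu^2-\lambda^2/2}\big). \tag{A.12}$$

With $r'=(1+\zeta)r$, the power of $p$ inside the exponential is

$$1+\theta-2\beta+2r'-\big(\sqrt{r'}-\sqrt{1-\beta+\zeta}\big)_+^2+o(1).$$

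The function $2r-(\sqrt r-\sqrt{1-\beta})_+^2$ is strictly increasing and equals $2\beta-1-\theta$ at $r=\varrho(\beta;\theta)$. So the power is negative if $r<\varrho(\beta;\theta)$ and $\zeta$ is small. This proves (A.11).

*Part (b).* Now call $S$ admissible if $|S|\le2p^{1-\beta}$ and $\max_lc_l\le C(Lp^{-\beta}+\log p)$. This holds with high probability by Bernstein's inequality. Since $r>1+\theta-2\beta>\max\{0,2(\theta-\beta)\}$, both $\mu$ and $\mu\max_lc_l$ tend to zero. Hence $\xi_S+\xi_{S'}\in\Xi$ and $S''$ is empty. The preceding argument, with $\mathcal G_S=\mathcal G$, bounds the second moment by $\{1+o(1)\}\exp(C\mu^2Lp^{1-2\beta})$, which tends to one. ∎

### A.4. Proof of Proposition 2

By (4.2), two blocks separated by $q\ge1$ others have canonical correlations at most $CB(qB)^{-1-\nu}B^\nu=Cq^{-1-\nu}$. These bounds are summable. Condition on $S$, the filters and $\hat V$. For $Y=Y_0$ or $Y_N$, (F5) gives $\operatorname{Var}T_s(Y)\le CET_s(Y)$, and therefore

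$$E\big[T_s(Y)^{1/2}-\{ET_s(Y)\}^{1/2}\big]^2\le C. \tag{A.13}$$

Under $H_0$ the two means agree. Chebyshev's inequality and a union bound show that the size is $O(1/\log p)$.

For the power, put $s=\min(4r',1-\ell)$ and $e=(\sqrt s-\sqrt{r'})_+^2$. Moving $s$ to the nearest grid point changes the exponents below by $o(1)$. We claim that

$$1-\beta-e>(1-\ell-s)/2\ge0. \tag{A.14}$$

If $s=4r'$, this follows from $r'>\varrho(\beta;\ell)\ge\beta-(1+\ell)/2$. If $4r'>1-\ell$, it amounts to $\sqrt{r'}>\sqrt{1-\ell}-\sqrt{1-\beta}$. That is the assumption on the second branch of $\varrho$, and it follows from $4r'>1-\ell$ on the first.

As $\beta>(1+\theta)/2$, (A.14) gives $0\le e<(s+\ell-\theta)/2$. In particular, $e<s+\ell-\theta$.

By chi-square concentration, $\hat V(v)/v^T\Sigma v\to1$ in probability, uniformly over the filters. Each block then exceeds the threshold with probability at most $p^{\theta-\ell-s+o(1)}$ for $Y_N$. For $Y_0$ the probability is no smaller, by the inequality of Anderson (1955) for symmetric convex sets. On an active block it is at least $p^{-e-o(1)}$, which is of larger order. Thus

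$$ET_s(Y_N)\le p^{1-\ell-s+o(1)},\qquad ET_s(Y_0)-ET_s(Y_N)\ge p^{1-\beta-e-o(1)}.$$

By (A.14), the square roots of the two means differ by at least a positive power of $p$. The conclusion follows from (A.13). ∎

### A.5. Proofs of the upper bounds in Theorem 1 and of Proposition 1

**Lemma 5.** *For the estimator (4.3), the vector $g=\sigma/\hat\sigma$ has a law free of $\sigma$. It satisfies $\|g-1\|_\infty=o_P(1)$ and $g^T\Delta g\le\{1+o_P(1)\}p\eta$.*

*Proof.* Put $h=-\log g=\log\tau-E(\log\tau\mid\vartheta)$. Each $\tau_j^2/R_{00}$ is $\chi^2_m$, so

$$E\|h\|_\infty\le E\max_j|\log\{\tau_j^2/(mR_{00})\}|\to0.$$

By (A.1), it suffices to bound $Q=h^T\Delta h$.

Given $\vartheta$, the density of $\tau$ on $(0,\infty)^p$ is proportional to $e^{-V}$, where

$$V(\tau)=\tfrac12\sum_{j,l}(R^{-1})_{jl}(\vartheta_j^T\vartheta_l)\tau_j\tau_l-(m-1)\sum_j\log\tau_j.$$

Let $K$ be formed from $Z_1,\dots,Z_m$ with $z=m-1$ and $y=\varepsilon+\zeta N^{-a}$. Then

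$$\operatorname{diag}(\tau)\,\nabla^2V\operatorname{diag}(\tau)=zI+\sum_iD_iR^{-1}D_i\succeq K^{-1}.$$

Put $F=\operatorname{tr}(\Delta K)$. Applying (F4) to the coordinates of $\Delta^{1/2}h$, and then to $Q$, gives

$$E(Q\mid\vartheta)\le E(F\mid\vartheta),\qquad\operatorname{Var}(Q\mid\vartheta)\le4E(h^T\Delta K\Delta h\mid\vartheta)\le16z^{-1}E(Q\mid\vartheta).$$

Furthermore, $\partial F/\partial Z_{il}=-2(AD_iK\Delta K)_{ll}$, so

$$\|\nabla F\|^2\le4\omega(y)\operatorname{tr}(K\Delta K\Delta K)\le16\omega(y)F/z^2\le CF/N.$$

We have $EF=px$, and $x=O(\eta)$ by Lemma 3. Thus $\operatorname{Var}F$ and $E\operatorname{Var}(Q\mid\vartheta)$ are $O(p\eta/N)$. This is $o(p^2\eta^2)$, since $pN\eta\asymp pN^{1-a}\to\infty$. Hence $Q\le px+o_P(p\eta)$. By Lemma 3, $\limsup x/\eta$ is at most the ratio of the values of $\eta_0$ at $\gamma+\zeta$ and at $\gamma$. Let $\zeta\downarrow0$. ∎

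*Part (a).* Use the filters (4.4). For a vector supported on one block, the first inequality in (A.3) with $s=B$ gives $\lambda_{\min}(R_J)\ge cB^{-a}$. So (4.2) holds with $\nu=a$.

The vector $u=(R+\eta I)^{-1}e_0$ is nonnegative, and $u_0=u^T(R+\eta I)u=\omega_*$. In particular, $\eta\|u\|^2\le\omega_*$. Put $\bar u=\chi u$, and let $V_k=v^T\Sigma v$ for the filter centered at $k$. Since $Ru=e_0-\eta u$, (A.4) gives

$$V_0=g_0^2\omega_*-\eta\|g\bar u\|^2+\tfrac12\sum_{j,l}w_{j-l}u_ju_l(\chi_jg_j-\chi_lg_l)^2.$$

When $\|g\|_\infty\le2$,

$$|\chi_jg_j-\chi_lg_l|\le(\chi_j\chi_l)^{1/2}|g_j-g_l|+2|\chi_j-\chi_l|.$$

By (A.2), $\sum_{j,l}w_{j-l}u_ju_l(\chi_j-\chi_l)^2\le CB_0^{-a}\|u\|^2=o(\omega_*)$. The same calculation applies at every center. Uniformly in $k$, therefore,

$$V_k\le\{1+o_P(1)\}\omega_*-\eta\|\bar u\|^2+\{E_k^{1/2}+o(\omega_*^{1/2})\}^2,$$

where $E_k=\frac12\sum_{j,l}w_{j-l}\bar u_{j-k}\bar u_{l-k}(g_j-g_l)^2$.

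By the Cauchy–Schwarz inequality and Lemma 5, with high probability

$$p^{-1}\sum_kE_k\le p^{-1}\|\bar u\|^2g^T\Delta g\le(1+\zeta)\eta\|\bar u\|^2.$$

By Markov's inequality, a fraction at least $\zeta/(1+2\zeta)$ of the indices then satisfy $E_k\le(1+2\zeta)\eta\|\bar u\|^2$. For these, $V_k\le(1+3\zeta)\omega_*$. Only a vanishing fraction of indices are ineligible as centers. So with high probability at least $cp/B$ blocks draw a center with this variance bound, where $c$ depends on $\zeta$.

By (A.3), $\bar u_j\ge\{1-o(1)\}\omega_*$ for $|j|\le N/\log p$. The set $S$ is independent of the filters, and $Np^{-\beta}\to0$. Hence, with high probability, $p^{1-\beta-o(1)}$ of these blocks have a signal within $N/\log p$ of the center. All filter weights and signals are nonnegative, so in each such block

$$\frac{n(v^T\delta)^2}{v^T\Sigma v}\ge\frac{\{1-o_P(1)\}t^2\omega_*}{1+3\zeta}.$$

If $r>\varrho(\beta;\theta)$ and $\zeta$ is small, Proposition 2 applies with $\ell=\theta$.

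*Part (b).* Use the single filter $v=1/\hat\sigma$, and reject if $|v^TY_0|>\hat V(v)^{1/2}\log p$. The null statistic has a Student distribution, so the size tends to zero. With high probability, Lemma 5 gives $v^T\Sigma v=g^TRg\le CpN^{-a}$, while $\sqrt n\,v^T\delta\ge tp^{1-\beta}/2$. The squared signal-to-noise ratio is thus at least $p^{1+\theta-2\beta-r-o(1)}$, and the power tends to one. ∎

*Proof of Proposition 1.* Take $\sigma=1$. The Gaussian likelihood has exactly the form in Lemma 4, with $\tilde H=R^{-1}$ and $\mathcal G$ the whole sample space. Since $L^{-a}=o(\varepsilon)$, Step 2 of that lemma, applied to the form $\psi^TR\psi$, gives $|\tilde H_{jl}|\le\{1+o(1)\}\omega(\varepsilon)\phi(j-l)$. The argument leading to (A.12) then gives the lower bound, with $\omega(\varepsilon)$ in place of $\omega_*$. For the upper bound, repeat part (a) above with $\eta=0$ and $g=1$, using $\|u\|^2\le\omega(\varepsilon)/\varepsilon$ and $B_0^{-a}=o(\varepsilon)$. ∎

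### A.6. Proof of Theorem 2

*Part (a).* The matrix $\Sigma$ is a convex combination of $\Sigma_1$ and $\Sigma_2$, so it belongs to $V(\varepsilon_0,C_0,\nu)$. Choose $B$ with $n/\log p\le B=o(n)$ and $\kappa_\nu(B)=o(\varepsilon_0)$. Then (4.2) holds.

Let $k$ lie in the middle third of a block $J$. Put $u=\Omega e_k$ and $\chi_j=(1-4|j-k|/B)_+$. By (A.4), the decay of the entries and the bound $\|u\|^2\le\omega_{kk}/\varepsilon_0$,

$$(\chi u)^T\Sigma(\chi u)\le\omega_{kk}+C\kappa_\nu(B)\|u\|^2\le\{1+o(1)\}\omega_{kk}.$$

The vector $\chi u$ is supported on $J$, and its $k$th entry is $\omega_{kk}$. Since $(\Sigma_J^{-1})_{kk}$ is the maximum of $v_k^2/v^T\Sigma v$ over vectors supported on $J$, it is at least $\{1-o(1)\}\omega_{kk}$.

Let $\hat\Sigma_J$ be the average of $Y_{i,J}Y_{i,J}^T$ over the first $m$ residuals. Take as filters $v=\hat\Sigma_J^{-1}e_k$, for $k$ in the middle third of $J$. By (F2), $\max_J\|\Sigma_J^{-1/2}\hat\Sigma_J\Sigma_J^{-1/2}-I\|=o_P(1)$. Hence $v_k^2/v^T\Sigma v\ge\{1-o_P(1)\}\omega_{kk}$, uniformly over the filters and the class.

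Since $Bp^{-\beta}\to0$, with high probability at least $cp^{1-\beta}$ blocks contain exactly one signal, located in the middle third. These blocks are active for any $r'\in(\varrho(\beta),r)$. Proposition 2 with $\ell=0$ completes the proof.

*Part (b).* Take $a=\min(\nu,2)$ in (C3), and list the coordinates of $\mathbb Z_p$ in the order $0,1,-1,2,-2,\dots$. The distance between two positions in this list is at most twice their cyclic distance. By (A.1), there is a constant $c_0>0$ such that $c_0\operatorname{diag}(\sigma)R\operatorname{diag}(\sigma)$ satisfies the required decay for all $\sigma\in[1/2,2]^p$. When $\nu\ge2$, these matrices are pentadiagonal. With $\varepsilon=4\varepsilon_0/c_0$, they belong to $V(\varepsilon_0,C_0,\nu)$ for large $p$.

Now $N^a\varepsilon\to0$. By (2.1) and the monotonicity of $\omega$, we have $\omega(\varepsilon)/\omega_*\to\infty$. Choose $t^2\omega_*=\varrho(\beta;\theta)\log p$, which is half the critical value, and set $t_k=\sqrt{c_0}\,\sigma_kt$. Then $t_k^2\omega_{kk}=t^2\omega(\varepsilon)$ eventually exceeds $2r\log p$ for every fixed $r$, so these amplitudes are permitted. The lower bound in Theorem 1(a) uses only scales in $[1/2,2]$ for large $p$. It shows that the minimax risk tends to one. ∎
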